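# Least favourable Kolmogorov laws under selection on observables: sharp bounds, confidence bands, and tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propensity score weighting leads to empirical processes whose limit is not a Brownian bridge, so their Kolmogorov statistics are usually calibrated by resampling. We ask how large these statistics can be once they are scaled by Kish's effective sample size. If the propensity score is known, or is fitted by a correct logit model of fixed dimension, there is a single least favourable law, the same at every confidence level. It is the law of $\sup_{0\le t\le1}|\beta(t)-rt\beta(1)|$, where $\beta$ is a Brownian motion and $r\in[0,1]$ is computed from the weights alone. The classical 95% band can then have coverage as low as 65%, and the best universal replacement for the constant 1.36 is 2.24. If the propensity score is fitted by series logit, Kolmogorov's own law is least favourable. One-sided versions are also proved. The results give confidence bands and tests of stochastic dominance that need no resampling.

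**Keywords.** Potential outcomes, effective sample size, least favourable distribution, Busemann's theorem, Ehrhard's inequality, stochastic dominance.

## 1 Introduction

The effect of a treatment on a whole outcome distribution is often studied by weighting each subject with the inverse of its propensity score. Building on Hirano, Imbens and Ridder (2003), Donald and Hsu (2014) and Conti and De Giovanni (2019) obtained Gaussian limits for the resulting empirical processes. Conti and De Giovanni observe that their limit resembles a Brownian bridge without being one. Its covariance involves the conditional laws of the outcomes given the covariates, and they obtain critical values by subsampling.

Their observation raises a question. How far from Kolmogorov's law can these unknown conditional laws push the supremum, and is there a worst case? The question has a practical side. A familiar recipe for weighted data keeps the classical tables and replaces the sample size by the effective sample size of Kish (1965); see Monahan (2011).

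For known weights the form of the limit process is understood. See Boistard, Lopuhaä and Ruiz-Gazen (2017) for surveys, and Gazin (2024) and Pournaderi (2026) for covariate shift. The closest result to ours is Corollary 4.4 of Pournaderi (2026). On the effective sample size scale, it bounds the $(1-\alpha)$-quantile of the limiting supremum by $c_0+\sqrt{2\log(1/\alpha)}$, with $c_0$ an unspecified constant. For estimated weights, Linden (2026) studies the calibration of weighted Kolmogorov–Smirnov tests by simulation.

We determine the least upper bound of that quantile for every $\alpha$. We also find its exact dependence on one summary $r$ of the weights. The extremal law is that of a truncated Brownian bridge, already tabulated for censored data (Koziol and Byar, 1975; Hall and Wellner, 1980). The proof uses Busemann's convexity theorem to reduce the problem to processes with a single jump, and then shows that the worst position for the jump is an endpoint. The series estimator behaves differently: for it, the classical tables are always asymptotically valid.

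Section 2 sets up the problem, and Section 3 contains the extremal results. They are applied to confidence bands in Section 4 and to tests in Section 5. Section 6 gives numerical values. All proofs are collected in the Appendix.

## 2 The problem

We observe i.i.d. copies $(X_i,T_i,Y_i)$, $i=1,\dots,n$, of covariates $X$, a treatment indicator $T$, and an outcome $Y=TY_{(1)}+(1-T)Y_{(0)}$. For $j=1,0$, let $F_j$ and $F_j(\cdot|x)$ be the marginal and conditional distribution functions (d.f.s) of $Y_{(j)}$. Let $p_j(x)=P(T=j|X=x)$ and $p=p_1$. We assume:

- (i) $(Y_{(1)},Y_{(0)})$ is independent of $T$ given $X$;
- (ii) $\delta_j=\operatorname{ess\,inf}p_j(X)>0$ for $j=1,0$;
- (iii) $F_1$ and $F_0$ are continuous.

Define
$$
\kappa_j=E\Big[\frac1{p_j(X)}\Big],\qquad r_j=\delta_j\kappa_j\in(0,1],\qquad G_j(y)=\frac1{\kappa_j}E\Big[\frac{F_j(y|X)}{p_j(X)}\Big].
$$
Then $G_j$ is a continuous d.f., and
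$$
F_j(y)-r_jG_j(y)=E\Big[\Big(1-\frac{\delta_j}{p_j(X)}\Big)F_j(y|X)\Big]\quad\text{is nondecreasing in }y. \tag{1}
$$
For comparisons between the two groups, put
$$
\kappa_*=\kappa_1+\kappa_0,\qquad r_*=\frac{\kappa_*}{\delta_1^{-1}+\delta_0^{-1}},\qquad G_*=\frac{\kappa_1G_1+\kappa_0G_0}{\kappa_*}.
$$
The constants $\kappa$ and $r$ do not involve the outcomes. We seek the smallest critical values that are valid for every outcome distribution and, after scaling by $\sqrt\kappa$, depend only on $r$.

Throughout, $\|\cdot\|$ is the sup-norm, $\Phi$ is the standard normal d.f., and $\phi_t$ is the $N(0,t)$ density. We write $\beta$ for a standard Brownian motion on $[0,1]$. The variable $Z=\beta(1)$ and the bridge $B(t)=\beta(t)-tZ$ are independent. For centred Gaussian processes, $V\preceq V'$ means that the covariance kernel of $V'$ minus that of $V$ is positive semidefinite.

## 3 Least favourable laws

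### 3.1 Basics

Given an estimate $\hat p$ of $p$, let $\hat p_1=\hat p$, $\hat p_0=1-\hat p$, and $w_{j,i}=I_{(T_i=j)}/\hat p_j(X_i)$. The Hájek-type estimator, the effective sample size and the sample version of $r_j$ are
$$
\hat F_j(y)=\frac{\sum_iw_{j,i}I_{(Y_i\le y)}}{\sum_iw_{j,i}},\qquad 
n_j=\frac{(\sum_iw_{j,i})^2}{\sum_iw_{j,i}^2},\qquad 
\hat r_j=\frac{\sum_iw_{j,i}^2}{\max_iw_{j,i}\cdot\sum_iw_{j,i}} .
$$
Define $n_*$ and $\hat r_*$ by
$$
\frac1{n_*}=\frac1{n_1}+\frac1{n_0},\qquad \frac1{n_*\hat r_*}=\frac1{n_1\hat r_1}+\frac1{n_0\hat r_0}.
$$
Let $W_n=\sqrt n(\hat F_1-F_1,\hat F_0-F_0)$. We consider three ways of obtaining the weights.

**E1 (known score).** $\hat p=p$.

**E2 (logit of fixed dimension).** The logit of $p(x)$ equals $H(x)^T\pi$, where $H$ is a fixed bounded vector with $E[H(X)H(X)^T]$ nonsingular. The parameter $\pi$ is estimated by maximum likelihood.

**E3 (series logit).** $\|\hat p-p\|\to0$ in probability, and $W_n$ converges weakly in the sup-norm to a continuous centred Gaussian process $(W_1,W_0)$ with covariances
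$$
\begin{aligned}
C_{jj}(y,t)&=E\Big[\frac{F_j(y\wedge t|X)-F_j(y|X)F_j(t|X)}{p_j(X)}\Big]+\operatorname{Cov}\big(F_j(y|X),F_j(t|X)\big),\\
C_{10}(y,t)&=\operatorname{Cov}\big(F_1(y|X),F_0(t|X)\big).
\end{aligned}\tag{2}
$$

Condition E3 is the conclusion that Conti and De Giovanni (2019, Theorem 1 and Propositions 2–3) reach for the series logit estimator under smoothness and rate conditions. We take it as a hypothesis, so any estimator with the same limit is covered. The limits under E1 and E2 are standard, and we record them next.

**Proposition 1.** *Under E1, E2 or E3, $n/n_j\to\kappa_j$ and $\hat r_j\to r_j$ in probability for $j=1,0,*$. Under E1 or E2, $W_n$ converges weakly in the sup-norm to a centred Gaussian process $W=(W_1,W_0)$, continuous on $[-\infty,\infty]$ and vanishing at $\pm\infty$. Under E1 its components are independent, and*
$$
W_j(\cdot)\overset d=\sqrt{\kappa_j}\,\{\beta(G_j(\cdot))-F_j(\cdot)\beta(1)\}. \tag{3}
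$$
*The limit under E2 is $\preceq$ the limit under E1.*

**Proof.** In the Appendix.

### 3.2 Known or parametric propensity score

For $r\in[0,1]$ put $\theta=1-r$, and define
$$
U_r(t)=\beta(t)-rt\beta(1)=B(t)+\theta tZ,\qquad 0\le t\le1,
$$
$$
\Lambda_r(c)=P(\|U_r\|>c),\qquad \Lambda_r^+(c)=P(\sup U_r>c).
$$
Thus $U_1$ is the bridge and $U_0$ is Brownian motion. With $a=r(2-r)>0$, the process $U_r$ has the law of $a^{-1/2}B(a\,\cdot)$. For $r<1$, conditioning on $U_r(1)$ and using the reflection principle gives the classical formulas
$$
\begin{aligned}
1-\Lambda_r(c)&=\sum_{k\in\mathbb Z}(-1)^ke^{-2ak^2c^2}\{\Phi(2kc\theta+c/\theta)-\Phi(2kc\theta-c/\theta)\},\\
\Lambda_r^+(c)&=1-\Phi(c/\theta)+e^{-2ac^2}\Phi(c/\theta-2c\theta).
\end{aligned}\tag{4}
$$
Let $\alpha_0=1-\Phi(\sqrt3)=0.0416\ldots$ The following inequality is our main result.

**Theorem 1.** *Let $r\in[0,1]$, and let $F,G$ be d.f.s such that $F-rG$ is nondecreasing. Put $V(y)=\beta(G(y))-F(y)\beta(1)$.*

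*(a) For every $c>0$, $\;P(\|V\|>c)\le\Lambda_r(c)$.*

*(b) If $\Lambda_r^+(c)\le\alpha_0$, then $P(\sup V>c)\le\Lambda_r^+(c)$. If $\Lambda_r^+(c)\le0.05$, then $P(\sup V>c)\le\Lambda_r^+(c)+10^{-4}$.*

**Proof.** In the Appendix.

By (1), the theorem applies to (3) with $r=r_j$. For $r=0$ there is no condition on $F$ and $G$, so $\|V\|$ is always stochastically smaller than $\|\beta\|$. This covers the limit of any self-normalized importance sampling d.f. with square integrable weights (Pournaderi, 2026, Theorem 3.1).

Some restriction on the level is needed in (b). With $r=0$ and $F=G$ continuous, the left side is $e^{-2c^2}$, which exceeds $\Lambda_0^+(c)=2(1-\Phi(c))$ for small $c$.

The bounds cannot be improved, even when a correct logit model is fitted.

**Proposition 2.** *Let $0<r<1$, $c>0$ and $\varepsilon>0$. There is a model satisfying (i)–(iii), with $F_1=F_0$, a two-parameter logit propensity score and $r_1=r$, such that under both E1 and E2*
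$$
P(\|W_1\|>c\sqrt{\kappa_1})>\Lambda_r(c)-\varepsilon,\qquad P(\sup W_1>c\sqrt{\kappa_1})>\Lambda_r^+(c)-\varepsilon .
$$
*The same statement holds with $(W_1-W_0,\kappa_*,r_*)$ in place of $(W_1,\kappa_1,r_1)$.*

**Proof.** In the Appendix.

In these models a fraction of about $r$ of the population is rarely treated, and its outcomes lie below all the others. Sharpness refers to the class of all designs with a given $r$. We do not determine the worst case when the whole law of $p(X)$ is fixed.

### 3.3 Series estimation of the propensity score

Under E3 no correction to the classical tables is needed.

**Proposition 3.** *Under E3,*
$$
W_j\preceq\sqrt{\kappa_j}\,B\circ G_j\quad(j=1,0),\qquad W_1-W_0\preceq\sqrt{\kappa_*}\,B\circ G_* .
$$
*Whatever the propensity score, the first relation is an equality in law if $Y_{(j)}$ is independent of $X$. So is the second, if this holds for both $j$ and $F_1=F_0$.*

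**Proof.** In the Appendix.

This is a weighted counterpart of the known fact that heterogeneity shrinks the covariance of an empirical process (Shorack and Wellner, 1986, Chapter 25).

## 4 Confidence bands for $F_1$ and $F_0$

For $0<\alpha<1$, let $d_\alpha(r)$ and $d_\alpha^+(r)$ solve $\Lambda_r(d)=\alpha$ and $\Lambda_r^+(d)=\alpha$. In particular, $d_\alpha(1)$ is Kolmogorov's critical value and $d^+_\alpha(1)=\sqrt{\log(1/\alpha)/2}$ is Smirnov's.

**Proposition 4.** *Let $0<\alpha<1$ and $j\in\{1,0\}$.*

*(a) Under E1 or E2, the band $\hat F_j\pm d_\alpha(\hat r_j)/\sqrt{n_j}$ has limiting coverage at least $1-\alpha$.*

*(b) The classical band $\hat F_j\pm d_\alpha(1)/\sqrt{n_j}$ has limiting coverage at least $1-\alpha$ under E3, and at most $1-\alpha$ under E1.*

**Proof.** In the Appendix.

By Proposition 2, $d_\alpha(\cdot)$ is the smallest continuous function for which (a) holds. Letting $r\downarrow0$ shows that $d_\alpha(0)$ is the smallest constant that works for all designs. By (b), dependence between outcome and covariates can only lower the coverage of the classical band when the true score is used. It can only raise that coverage when the series estimate is used.

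## 5 Testing for a treatment effect and for stochastic dominance

Let $\Delta=F_1-F_0$ and $\hat\Delta=\hat F_1-\hat F_0$. Absence of a distributional effect is the hypothesis $\Delta=0$. Dominance of treatment over control is the hypothesis $\Delta\le0$.

**Proposition 5.** *(a) Assume E1 or E2. If $\Delta=0$, then for every $\alpha\in(0,1)$*
$$
\limsup_nP\big(\sqrt{n_*}\,\|\hat\Delta\|>d_\alpha(\hat r_*)\big)\le\alpha .
$$
*If $\Delta\le0$, then for $\alpha\le\alpha_0$*
$$
\limsup_nP\big(\sqrt{n_*}\,\sup\hat\Delta>d^+_\alpha(\hat r_*)\big)\le\alpha .
$$
*For $\alpha_0<\alpha\le0.05$, the last bound holds with $\alpha+10^{-4}$ on the right.*

*(b) Assume E3. Whatever $\Delta$ is,*
$$
\limsup_nP\big(\sqrt{n_*}\,\|\hat\Delta-\Delta\|>d_\alpha(1)\big)\le\alpha\qquad(0<\alpha<1),
$$
$$
\limsup_nP\big(\sqrt{n_*}\,\sup(\hat\Delta-\Delta)>d^+_\alpha(1)\big)\le\alpha\qquad(0<\alpha<1/2).
$$

**Proof.** In the Appendix.

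When $\Delta\le0$ we have $\hat\Delta\le\hat\Delta-\Delta$. Hence, under E3, both classical two-sample Kolmogorov–Smirnov tests are asymptotically valid with sample sizes $n_1$ and $n_0$. All these tests are consistent, because their critical values are bounded. Propositions 2 and 3 show that the critical values cannot be lowered.

## 6 A numerical study

Table 1 is computed from (4) and, for $r=1$, from the classical laws. Its last row is the infimum, over models with the given $r$, of the limiting coverage of the classical 95% band under E1 or E2.

| $r$ | 1 | 3/4 | 2/3 | 1/2 | 1/4 | 1/10 | $\downarrow0$ |
|---|---|---|---|---|---|---|---|
| $d_{0.05}(r)$ | 1.36 | 1.40 | 1.44 | 1.56 | 1.86 | 2.08 | 2.24 |
| $d^+_{0.05}(r)$ | 1.22 | 1.26 | 1.30 | 1.41 | 1.65 | 1.83 | 1.96 |
| $1-\Lambda_r(d_{0.05}(1))$ | 0.950 | 0.937 | 0.925 | 0.879 | 0.766 | 0.695 | 0.651 |

*Table 1. Critical values, and worst coverage of the classical band.*

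For comparison, the earlier bound $c_0+\sqrt{2\log(1/\alpha)}$ equals $c_0+2.45$ at $\alpha=0.05$.

In the simulations of Conti and De Giovanni (2019), $p(X)$ equals $1/4$ or $3/4$ with equal probabilities, so $\kappa_j=8/3$. Replacing $n_j$ by $n/\kappa_j$, the classical band has total width 0.140 for $n=1000$ and 0.063 for $n=5000$. They report average widths of 0.137–0.138 and 0.060–0.061, based on 1000 subsamples. In that design the closed-form band is at most about 5% wider.

## Appendix – Technical lemmas and proofs

We use four published results.

- **Anderson (1955).** If $\xi$ is a centred Gaussian vector and $C$ is a symmetric convex set, then $P(\xi+x\in C)\le P(\xi\in C)$ for all $x$.
- **Prékopa (1973).** Integrating a log-concave function over some of its variables gives a log-concave function.
- **Ehrhard (1983).** If $\xi$ is a nondegenerate Gaussian vector and $C$ is closed and convex, then $x\mapsto\Phi^{-1}(P(\xi+x\in C))$ is concave.
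- **Busemann (1949), in the form of Ball (1988).** If $f$ is even and log-concave on $\mathbb R^k$ with $0<\int f<\infty$, then $u\mapsto\big(\int_0^\infty f(tu)\,dt\big)^{-1}$ is a norm.

The one-sided part of Lemma 1 is due to Fogarty (2026). We include a proof for completeness.

**Lemma 1.** *Let $V\preceq V'$ be centred Gaussian processes with continuous paths on a subset of $[-\infty,\infty]$. Then $P(\|V\|>c)\le P(\|V'\|>c)$. Moreover, $P(\sup V>c)\le P(\sup V'>c)$ whenever the right side is less than $1/2$.*

**Proof.** It suffices to consider finitely many points. We may then represent the two processes as $\xi$ and $\xi+\eta$, with $\xi,\eta$ independent centred Gaussian vectors in $\mathbb R^m$. The first claim follows from Anderson's inequality.

For the second, suppose first that $\xi$ is nondegenerate. Let $C=(-\infty,c]^m$ and $\Psi(x)=\Phi^{-1}(P(\xi+x\in C))$. By concavity, $\Psi(x)\le\Psi(0)+\ell(x)$ for some linear $\ell$. Hence
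$$
\tfrac12<P(\xi+\eta\in C)\le E\,\Phi(\Psi(0)+\ell(\eta))=\Phi\Big(\frac{\Psi(0)}{\sqrt{1+\operatorname{Var}\ell(\eta)}}\Big).
$$
So $\Psi(0)>0$, and the last term is at most $\Phi(\Psi(0))=P(\xi\in C)$.

In the degenerate case, add independent $N(0,\varepsilon I)$ noise to $\xi$. Let $\varepsilon\downarrow0$ at a level $c'>c$ that is an atom of neither maximum, and then let $c'\downarrow c$. ∎

The use of polar coordinates in part (b) of the next lemma is borrowed from the study of chance constraints (van Ackooij and Malick, 2019). Here Ehrhard's inequality first reduces the problem to the plane, so the threshold does not depend on $m$.

**Lemma 2.** *Let $\xi$ be a nondegenerate centred Gaussian vector in $\mathbb R^m$, independent of $Z\sim N(0,1)$, and let $c>0$. Put $e(h)=P(\xi+Zh\notin C)$. Let $h=\sum_k\lambda_kh_k$ be a finite convex combination with $e(h_k)\le\alpha$ for all $k$.*

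*(a) If $C=[-c,c]^m$, then $e(h)\le\alpha$.*

*(b) If $C=(-\infty,c]^m$, then $e(h)\le\alpha$ when $\alpha\le\alpha_0$, and $e(h)\le\alpha+10^{-4}$ when $\alpha\le0.05$.*

**Proof.** (a) The function $f(x,z)=P(\xi+x\in C)\phi_1(z)$ is even, positive and integrable on $\mathbb R^{m+1}$. It is log-concave by Prékopa's theorem. Since
$$
1-e(h)=2\int_0^\infty f(th,t)\,dt,
$$
the Busemann–Ball theorem shows that $h\mapsto1/(1-e(h))$ is convex. This gives (a).

(b) The function $\Psi(x)=\Phi^{-1}(P(\xi+x\in C))$ is finite and concave. Thus $D=\{(u,x):u\le\Psi(x)\}$ is closed and convex. If $N$ is standard normal and independent of $Z$, then $e(h)=P((N,Zh)\notin D)$.

The planar set $\{(u,z):(u,zh_k)\in D\}$ is closed and convex, with Gaussian measure at least $1-\alpha$. It therefore contains the centred disc of radius $z_\alpha=\Phi^{-1}(1-\alpha)$. Otherwise, strict separation would place it in a half-plane of measure less than $1-\alpha$.

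In particular $\Psi(0)>0$, so the origin is interior to $D$. Let $g$ be the Minkowski gauge of $D$. It is convex, and
$$
g(\cos\tau,h_k\sin\tau)\le1/z_\alpha\qquad\text{for all }\tau\text{ and }k .
$$
Writing $(N,Z)$ in polar coordinates gives, for every $h$,
$$
e(h)=\frac1{2\pi}\int_0^{2\pi}\psi\big(g(\cos\tau,h\sin\tau)\big)\,d\tau,\qquad\psi(x)=e^{-1/(2x^2)},\quad\psi(0)=0 .
$$
The function $\psi$ is increasing, convex on $[0,1/\sqrt3]$, and concave afterwards. If $\alpha\le\alpha_0$, then $1/z_\alpha\le1/\sqrt3$. Convexity of $g$ and of $\psi$ then gives $e(h)\le\sum_k\lambda_ke(h_k)\le\alpha$.

If $\alpha\le0.05$, then $1/z_\alpha<0.608$. Let $\tilde\psi$ equal $\psi$ up to $1/\sqrt3$ and follow the tangent line afterwards. It is convex and increasing, and $\tilde\psi-\psi$ is nonnegative and nondecreasing. To six decimals, $\tilde\psi(0.608)=0.258666$ and $\psi(0.608)=0.258572$. So $\psi\le\tilde\psi\le\psi+10^{-4}$ on $[0,0.608]$, and the same argument with $\tilde\psi$ finishes the proof. ∎

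For $r<1$ and $0<s<1$, define the process with one jump
$$
U_{r,s}(t)=U_r(t)-U_r(1)I_{(t>s)}=B(t)+\theta\,(t-I_{(t>s)})Z .
$$
The law of $U_r$ is Wiener measure reweighted by $\omega(\beta(1))$, where
$$
\omega(x)=\frac{\phi_{\theta^2}(x)}{\phi_1(x)}=\theta^{-1}e^{-\gamma x^2/2},\qquad\gamma=\theta^{-2}-1\ge0 .
$$
Write $s'=1-s$. Under Wiener measure, $(\beta(t))_{t\le s}$ and $(\beta(1-t)-\beta(1))_{t\le s'}$ are independent Brownian motions. The first endpoint minus the second is $\beta(1)$.

Let $\mathcal I$ be $[-c,c]$ or $(-\infty,c]$. Let $u_t$ be the density at time $t$ of Brownian motion started at 0 and killed on leaving $\mathcal I$, with $u_t=0$ outside $\mathcal I$. Then
$$
P(U_{r,s}\text{ stays in }\mathcal I)=\iint u_s(x)u_{s'}(y)\,\omega(x-y)\,dx\,dy,\qquad P(U_r\text{ stays in }\mathcal I)=\int u_1\omega . \tag{5}
$$

**Lemma 3.** *For all $c>0$, $\;P(\|U_{r,s}\|>c)\le\Lambda_r(c)$.*

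**Proof.** Take $\mathcal I=[-c,c]$. By the method of images, the killed transition density is
$$
P_t(x,z)=\sum_{k\in\mathbb Z}\{\phi_t(z-x+4kc)-\phi_t(z+x+2c+4kc)\}.
$$
Let $\tilde u_t(x)=\sum_k(-1)^k\phi_t(x+2kc)$. It equals $u_t$ on $[-c,c]$ and changes sign under a shift by $2c$. Hence $\tilde u_t\le u_t$ on $[-2c,2c]$. Also,
$$
P_t(x,z)+P_t(-x,z)=\tilde u_t(z-x)+\tilde u_t(z+x).
$$
Since $u_s$ is even, for $|z|\le c$ we obtain
$$
u_1(z)=\int_{-c}^cu_s(x)P_{s'}(x,z)\,dx=\int_{-c}^cu_s(x)\tilde u_{s'}(z-x)\,dx\le(u_s*u_{s'})(z).
$$
For $|z|>c$ the inequality $u_1\le u_s*u_{s'}$ is trivial. Since $u_{s'}$ is even, the first integral in (5) equals $\int(u_s*u_{s'})\,\omega$. It is therefore at least the second. ∎

**Lemma 4.** *If $c>0$ and $2c^2\ge2.9$, then $P(\sup U_{r,s}>c)\le\Lambda_r^+(c)$.*

**Proof.** Take $\mathcal I=(-\infty,c]$, and put $k_t(x)=u_t(c-x)=\phi_t(x-c)-\phi_t(x+c)$ for $x\ge0$. By (5),
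$$
\Pi(s):=P(\sup U_{r,s}\le c)=\int_0^\infty\!\!\int_0^\infty k_s(x)k_{s'}(y)\,\omega(x-y)\,dx\,dy .
$$
Clearly $\Pi(s)=\Pi(1-s)$. As $s\uparrow1$, $\sup U_{r,s}\to\sup U_r$ almost surely, and the limit has a continuous law. So $\Pi(0+)=\Pi(1-)=1-\Lambda_r^+(c)$. It suffices to show that $\Pi'\ge0$ on $(0,1/2)$.

**1. The derivative.** We have $\partial_tk_t=\frac12k_t''$ and $k_t(0)=0$. Differentiate under the integral and integrate by parts twice in each variable. The terms containing $\omega''$ cancel, leaving
$$
2\Pi'(s)=k_s'(0)\,k_{s'}'(0)\,\{A(s)-A(s')\},\qquad A(t)=\frac1{k_t'(0)}\int_0^\infty k_t\,\omega ,
$$
where $k_t'(0)=2c\,\phi_t(c)/t>0$. We must show that $A(s')\le A(s)$ for $s<1/2$.

**2. A series for $A$.** Put $v=v(t)=t/(1+\gamma t)$ and $b=c/\sqrt{t(1+\gamma t)}=c(1-\gamma v)/\sqrt v$. Completing the square gives
$$
\theta\int_0^\infty k_t\,\omega=(1+\gamma t)^{-1/2}\exp\Big(-\frac{\gamma c^2}{2(1+\gamma t)}\Big)\,(2\Phi(b)-1).
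$$
Using $e^{b^2/2}\int_0^be^{-x^2/2}dx=\sum_{l\ge0}b^{2l+1}/(2l+1)!!$, we find
$$
\theta A(t)=\frac vb\,e^{b^2/2}\int_0^be^{-x^2/2}dx=R(v),\qquad R(v)=v+\sum_{l\ge1}\frac{c^{2l}\,v^{1-l}(1-\gamma v)^{2l}}{(2l+1)!!}.
$$
On $\{v>0:\gamma v<1\}$, and for $l\ge1$, both $v^{1-l}$ and $(1-\gamma v)^{2l}$ satisfy $(-1)^if^{(i)}\ge0$ for every $i\ge0$. So does their product. Hence $R'$ is nondecreasing and concave.

The map $v(t)$ is increasing and concave. Jensen's inequality, applied first to $R'$ and then to $v$, gives
$$
\frac{R(v(s'))-R(v(s))}{v(s')-v(s)}\le R'\Big(\frac{v(s)+v(s')}2\Big)\le R'(v(1/2)).
$$

**3. The sign at the midpoint.** Put $x=2c^2$ and $q=1/(1+\gamma/2)\in(0,1]$. Then $v(1/2)=q/2$ and $\gamma v(1/2)=1-q$, so
$$
R'(v(1/2))=1-\sum_{l\ge1}\frac{x^lq^{l-1}\{2l-(l+1)q\}}{(2l+1)!!}.
$$
All terms of the sum are nonnegative. For $x\ge2.9$, the first three add up to at least
$$
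\frac{2x}3(1-q)+\frac{x^2}{15}\,q+\frac{2x^3}{105}\,q^2\ \ge\ 1.9(1-q)+0.56q+0.46q^2\ \ge\ 1.44-0.42q>1,
$$
where we used $q^2\ge2q-1$. Thus $R'(v(1/2))<0$, and $A(s')\le A(s)$. ∎

**Proof of Theorem 1.** If $r=1$, then $F=G$ and $V=B\circ G$, so both claims are immediate. Let $r<1$. Then $M=(F-rG)/\theta$ is a d.f., and
$$
V(y)=B(G(y))+\theta\{G(y)-M(y)\}Z .
$$
By right-continuity, it suffices to prove the bounds for maxima over finitely many points $y_1<\dots<y_m$. Put $t_i=G(y_i)$, $\xi_i=B(t_i)$ and $h=\big(\theta(t_i-M(y_i))\big)_{i\le m}$. The vector of values of $V$ is $\xi+Zh$.

We prove the bounds for arbitrary $0<t_1<\dots<t_m<1$, for which $\xi$ is nondegenerate. The exceedance events correspond to open sets, so ties and endpoints follow by approximation and the portmanteau theorem.

Set $t_0=0$, $t_{m+1}=1$, $M(y_0)=0$ and $M(y_{m+1})=1$. For $k=0,\dots,m$, choose $s_k\in(t_k,t_{k+1})$ and put
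$$
\lambda_k=M(y_{k+1})-M(y_k),\qquad h_k=\big(\theta(t_i-I_{(t_i>s_k)})\big)_{i\le m}.
$$
Since $\sum_{k<i}\lambda_k=M(y_i)$, we have the convex combination $h=\sum_k\lambda_kh_k$. Moreover, $\xi+Zh_k=(U_{r,s_k}(t_i))_{i\le m}$. Part (a) now follows from Lemma 3 and Lemma 2(a).

For (b), note that $B\preceq U_r$. Lemma 1 gives $e^{-2c^2}\le\Lambda_r^+(c)\le0.05$, so $2c^2\ge\log20>2.9$. The claim follows from Lemma 4 and Lemma 2(b). ∎

**Proof of Proposition 1.** With the true weights, $n^{-1}\sum_iw_{j,i}\to1$ and $n^{-1}\sum_iw_{j,i}^2\to\kappa_j$ almost surely. Also $\max_iw_{j,i}\to1/\delta_j$, because $P(T=j,\ p_j(X)<\delta_j+\varepsilon)>0$ for every $\varepsilon>0$. Under E2 and E3, $\|\hat p-p\|\to0$ in probability, so by (ii) the same limits hold in probability. This proves the first claim.

Let $\eta_{j,y}=I_{(T=j)}\{I_{(Y\le y)}-F_j(y)\}/p_j(X)$. These functions are centred by (i). They form a Donsker class, being a bounded function times a bounded VC class. Under E1, $\sqrt n(\hat F_j-F_j)$ is their empirical process divided by $n^{-1}\sum_iw_{j,i}$. Furthermore $\eta_{1,y}\eta_{0,t}=0$, and
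$$
E[\eta_{j,y}\eta_{j,t}]=\kappa_j\{G_j(y\wedge t)-F_j(y)G_j(t)-F_j(t)G_j(y)+F_j(y)F_j(t)\}. \tag{6}
$$
This gives the independence and (3).

Under E2, let $S=(T-p(X))H(X)$ and $J=E[SS^T]$. Then $\sqrt n(\hat\pi-\pi)=J^{-1}n^{-1/2}\sum_iS_i+o_p(1)$. The gradient of $I_{(T=j)}/p_j(X)$ in $\pi$ is $-S\,I_{(T=j)}/p_j(X)$, and its second derivatives are bounded near the true value. A Taylor expansion and the Glivenko–Cantelli theorem show that, uniformly in $y$, the influence function becomes $\eta_{j,y}-E[\eta_{j,y}S]^TJ^{-1}S$. The limiting covariance is the usual projection formula
$$
E[\eta_{j,y}\eta_{l,t}]-E[\eta_{j,y}S]^TJ^{-1}E[\eta_{l,t}S], \tag{7}
$$
which proves the ordering.

In both cases the influence functions are $L^2$-continuous in $y\in[-\infty,\infty]$ and vanish at $\pm\infty$. The tight Gaussian limit therefore has the stated path properties. ∎

**Proof of Proposition 2.** For small $\delta$, let $p(X)$ take the values $\delta$, $1/4$, $1/2$ with probabilities $\rho$, $(1-\rho)/2$, $(1-\rho)/2$. Let $X$ be the logit of $p(X)$, and let $H(x)=(1,x)^T$. Given $X$, let $Y_{(1)}=Y_{(0)}$ be independent of $T$. It is uniform on $(0,1)$ when $p(X)=\delta$, and uniform on $(1,2)$ otherwise.

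Both $r_1$ and $r_*$ are continuous in $\rho\in(0,1)$ and equal $\rho+O(\delta)$, uniformly in $\rho$. We can thus choose $\rho=r+O(\delta)$ so that whichever of them is required equals $r$. As $\delta\downarrow0$ we then have $\kappa_1\sim r/\delta$ and $\kappa_0=O(1)$. For $y\in[0,1]$,
$$
F_1(y)=\rho y\to ry,\qquad G_1(y)=\rho y/r_1\to y .
$$
By (6), under E1 the covariance of $W_1/\sqrt{\kappa_1}$ on $[0,1]$ converges to that of $U_r$.

Under E2, the two fixed values of $X$ keep $J$ above a fixed positive definite matrix. Moreover,
$$
E[\eta_{1,y}S]=E\big[(1-p(X))H(X)\{F_1(y|X)-F_1(y)\}\big]=O(\log(1/\delta)).
$$
The correction in (7) is therefore $O(\log^2\delta)=o(\kappa_1)$, and the covariance has the same limit.

Finally, $\operatorname{Var}W_0(y)\le\kappa_0=o(\kappa_1)$. So in both cases the finite-dimensional laws of $W_1/\sqrt{\kappa_1}$ and of $(W_1-W_0)/\sqrt{\kappa_*}$ on $[0,1]$ converge to those of $U_r$. Choose a finite grid on which the two exceedance probabilities of $U_r$ are within $\varepsilon/2$ of $\Lambda_r(c)$ and $\Lambda_r^+(c)$. The portmanteau theorem gives the claim for small $\delta$. ∎

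**Proof of Proposition 3.** Let $g(u)=\sum_ia_iI_{(u\le y_i)}$ be a finite sum. Let $m_j$ and $\sigma_j^2$ be the conditional mean and variance of $g(Y_{(j)})$ given $X$. For any d.f. $G$, the variance of $\sum_ia_iB(G(y_i))$ is $\operatorname{Var}_Gg$, the variance of $g$ under $G$. With $\mu_j=\int g\,dG_j$, formula (2) gives
$$
\operatorname{Var}\sum_ia_iW_j(y_i)=E\Big[\frac{\sigma_j^2}{p_j}\Big]+\operatorname{Var}m_j\le E\Big[\frac{\sigma_j^2+(m_j-\mu_j)^2}{p_j}\Big]=\kappa_j\operatorname{Var}_{G_j}g .
$$
Now let $\mu=\int g\,dG_*$. Since $p_1+p_0=1$, the Cauchy–Schwarz inequality gives $(m_1-m_0)^2\le\sum_j(m_j-\mu)^2/p_j$. Hence
$$
\begin{aligned}
\operatorname{Var}\sum_ia_i(W_1-W_0)(y_i)&=\sum_jE\Big[\frac{\sigma_j^2}{p_j}\Big]+\operatorname{Var}(m_1-m_0)\\
&\le\sum_jE\Big[\frac{\sigma_j^2+(m_j-\mu)^2}{p_j}\Big]=\kappa_*\operatorname{Var}_{G_*}g .
\end{aligned}
$$
In the stated special cases $m_j=\mu_j$, or $m_1=m_0=\mu$, and equality holds. ∎

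**Proof of Proposition 4.** We begin with two continuity facts, which also serve in the next proof.

First, $\Lambda_r$ and $\Lambda_r^+$ are continuous and strictly decreasing on $(0,\infty)$, and $\|U_r-U_{r'}\|\le|r-r'|\,|Z|$. So $d_\alpha(r)$ and $d_\alpha^+(r)$ are continuous in $r$.

Second, consider a continuous centred Gaussian process on a compact set. The d.f.s of its supremum and of its sup-norm are log-concave, by Prékopa's theorem and a passage to the limit from finite sets. They are positive on $(0,\infty)$, because the support of a centred Gaussian measure contains 0. Hence they are continuous on $(0,\infty)$.

By Proposition 1 and Slutsky's lemma, the non-coverage probability in (a) tends to $P(\|W_j\|>d_\alpha(r_j)\sqrt{\kappa_j})$. Under E1 this is at most $\alpha$ by (1), (3) and Theorem 1(a). Lemma 1 extends the bound to E2.

In (b), the limit is $P(\|W_j\|>d_\alpha(1)\sqrt{\kappa_j})$. Under E3 it is at most $\alpha$ by Proposition 3 and Lemma 1. Under E1, $W_j/\sqrt{\kappa_j}$ has the law of $B\circ G_j+(G_j-F_j)Z$, so $B\circ G_j\preceq W_j/\sqrt{\kappa_j}$. Since $G_j$ is continuous, $\|B\circ G_j\|=\|B\|$. Lemma 1 shows that the limit is at least $\alpha$. ∎

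**Proof of Proposition 5.** Part (b) follows from Propositions 1 and 3, Lemma 1 and the continuity facts above.

For (a), let $\Gamma=\{y\in[-\infty,\infty]:\Delta(y)=0\}$ and
$$
F_*=\frac{\delta_1^{-1}F_1+\delta_0^{-1}F_0}{\delta_1^{-1}+\delta_0^{-1}} .
$$
The function $F_*-r_*G_*$ is a convex combination of the two functions in (1), so it is nondecreasing. On $\Gamma$ we have $F_1=F_0=F_*$. Adding the two covariances (6) shows that, under E1,
$$
\frac{W_1-W_0}{\sqrt{\kappa_*}}\overset d=\beta\circ G_*-F_*\,\beta(1)\qquad\text{as processes on }\Gamma .
$$
Thus the bounds of Theorem 1, with $r=r_*$, hold for this process on $\Gamma$. By Lemma 1 they also hold under E2. If $\Delta=0$, then $\Gamma$ is the whole line, and the first claim follows.

Suppose that $\Delta\le0$. For $\varepsilon>0$, let $\Gamma_\varepsilon=\{y\in[-\infty,\infty]:\Delta(y)\ge-\varepsilon\}$. With probability tending to one, $\|\hat\Delta-\Delta\|<\varepsilon$, and then $\sup\hat\Delta\le\sup_{\Gamma_\varepsilon}(\hat\Delta-\Delta)$. The upper limit of the rejection probability is therefore at most
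$$
P\Big(\max_{\Gamma_\varepsilon}(W_1-W_0)\ge d_\alpha^+(r_*)\sqrt{\kappa_*}\Big).
$$
As $\varepsilon\downarrow0$, the compact sets $\Gamma_\varepsilon$ decrease to $\Gamma$. By path continuity, this probability decreases to the same expression with $\Gamma$ in place of $\Gamma_\varepsilon$. The maximum over $\Gamma$ has no positive atom, so the bounds of Theorem 1(b) complete the proof. ∎
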